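# Strong convergence and optimal complexity for split equality generalized mixed equilibrium problems with locally bounded mappings under a Minty condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Rahaman, Liou, Ahmad and Ahmad studied the split equality generalized mixed equilibrium problem for monotone operators and demi-contractive mappings. They obtained weak convergence under demi-closedness and strong convergence under demi-compactness. We keep their monotone bifunctions and convex functions. Of the two operators and the two fixed-point mappings we require only local boundedness and a Minty condition at one point. The operators may therefore be nonmonotone, the mappings may be hemicontractive, and all four may be discontinuous and set-valued. We give an algorithm whose whole sequence converges strongly to a solution of the Krasovskii convexification of the problem. The limit solves the original problem if the four mappings are upper demicontinuous with closed convex values, and also under the hypotheses of the earlier theorem, without demi-compactness. If the oscillation of the data at scale $\delta$ has a known bound $M$ and a Minty point lies within distance $R$ of the starting point, then a Goldstein-type $(\delta,\varepsilon)$-solution is found after $O((1+R^2/\delta^2)(1+M^2/\varepsilon^2))$ evaluations. In infinite dimensions, for $\delta\le R/12$ and $\varepsilon\le M/16$, this bound is optimal up to an absolute constant, even among randomized methods.

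**MSC:** 47H09; 47J25; 49J40; 90C60

**Keywords:** split equality generalized mixed equilibrium problem; hemicontractive mapping; Minty condition; strong convergence; oracle complexity

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $D\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The equilibrium problem of Blum and Oettli [1] for $F:C\times C\to\mathbb R$ asks for $x^*\in C$ with $F(x^*,u)\ge0$ for all $u\in C$. The split equality problem of Moudafi and Al-Shemas [2] asks for $x^*\in C$ and $y^*\in D$ with $Ax^*=By^*$. Ma *et al.* [3] combined the two.

Rahaman *et al.* [4] went further. Up to a reparametrization of the bifunctions (see Remark 3.2), their problem is to find $(x^*,y^*)\in C\times D$ such that

$$
\begin{cases}
F(x^*,u)+\langle w,u-x^*\rangle+\phi(u)-\phi(x^*)\ge0&\text{for some }w\in Tx^*\text{ and all }u\in C,\\
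G(y^*,v)+\langle w',v-y^*\rangle+\varphi(v)-\varphi(y^*)\ge0&\text{for some }w'\in Sy^*\text{ and all }v\in D,\\
x^*\in Px^*,\quad y^*\in Qy^*,\quad Ax^*=By^*.
\end{cases}\tag{1.1}
$$

Here $F,G$ are monotone bifunctions, and $\phi,\varphi$ are proper lower semicontinuous convex functions on $C,D$, finite at $x^*,y^*$. We write $\Omega$ for the solution set. In [4] the mappings $T,S,P,Q$ are single-valued, $T,S$ are monotone, and $P,Q$ are demi-contractive with constant $k<1$. Theorem 3.1 of [4] states that a Mann-type scheme converges weakly if $I-P$ and $I-Q$ are demi-closed at zero, and strongly if $P,Q$ are also demi-compact.

Several of these restrictions have been relaxed. Jolaoso and Mewomo [5], among others, obtained strongly convergent methods for problems of this type that do not use $\|A\|$ or $\|B\|$. The borderline case $k=1$ of hemicontractive (or quasi-pseudocontractive) mappings was treated for split equality problems by Chang *et al.* [6] and by Jim and Igbokwe [7], under Lipschitz continuity.

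For a single variational inequality or equilibrium problem, monotonicity can be replaced by the existence of a Minty solution. This was done in finite dimensions for continuous mappings by Ye and He [8] and by Burachik and Díaz Millán [9], and in Hilbert spaces for jointly weakly continuous bifunctions by Dinh and Kim [10]. Dang and Lan [11] proved complexity bounds for Hölder continuous mappings. The work closest to ours is Konnov's [12]. His combined relaxation methods treat upper semicontinuous set-valued mappings in finite dimensions. Under the Minty condition they produce a sequence with a cluster point that is a solution.

In this paper $T:C\rightrightarrows H_1$, $S:D\rightrightarrows H_2$, $P:H_1\rightrightarrows H_1$ and $Q:H_2\rightrightarrows H_2$ are arbitrary locally bounded mappings with nonempty values. We call $(\bar x,\bar y)\in\operatorname{dom}\phi\times\operatorname{dom}\varphi$ a *Minty point* if $A\bar x=B\bar y$, if

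$$
\begin{aligned}
F(u,\bar x)+\langle w,\bar x-u\rangle+\phi(\bar x)-\phi(u)&\le0&&(u\in\operatorname{dom}\phi,\ w\in Tu),\\
\langle u-v,u-\bar x\rangle&\ge0&&(u\in H_1,\ v\in Pu),
\end{aligned}\tag{1.2}
$$

and if the same two inequalities hold for $G,S,\varphi,Q$ at $\bar y$. The set of Minty points is denoted by $\Gamma$, and we assume only that $\Gamma\neq\emptyset$.

*Special cases:*

1. If $T$ is monotone, the first inequality in (1.2) holds at every solution.
2. The second inequality is equivalent to $\|v-\bar x\|^2\le\|u-\bar x\|^2+\|u-v\|^2$. It is the demi-contractive inequality with $k=1$, imposed at one point only.
3. The choice $Tx=\partial f(x,\cdot)(x)$ brings a nonmonotone, nonsmooth bifunction $f$ into (1.1); see Section 4.1.

Theorem 3.1 gives strong convergence to a solution of a convexified form of (1.1), and to a solution of (1.1) itself under a closedness assumption in the norm topology. No constant of the problem has to be known for this. When a bound on the oscillation of the data is known, the theorem also bounds the number of evaluations. Theorem 3.2 shows that this bound is optimal in infinite dimensions, and Proposition 3.1 shows that no deterministic method can dispense with local boundedness. In separable spaces, (1.2) is needed only near the Minty point (Corollary 3.2). To our knowledge, the convergence theorem without continuity and the matching complexity bounds are new even for a single hemicontractive mapping on a Hilbert space.

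Several ingredients are borrowed. The outer iteration lies between Haugazeau's method (see [13]) and the shrinking projection method [14]. An inner loop that finds either a separating half-space or a small convex combination of nearby values appears in [12]. Our inner loop repeats Tseng's step [15] with a frozen reference value, and its analysis is related to the use of regret bounds on small balls in [16]. The notion of approximate solution comes from Goldstein [17]. The lower bound combines the hidden-coordinate technique of Nemirovsky and Yudin [18] with a retraction theorem of Benyamini and Sternfeld [19].

## 2 Preliminaries

In this section $E$ is a real Hilbert space and $K\subseteq E$ is nonempty, closed and convex. We write $\Pi_K$ for the metric projection and $\mathbb B(x,\delta)$ for a closed ball. An *evaluation* of a set-valued mapping returns one arbitrary element of its value.

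**Definition 2.1** A mapping $P:E\to E$ with $\operatorname{Fix}(P)\ne\emptyset$ is *$k$-demi-contractive*, where $0\le k<1$, if

$$\langle u-Pu,u-p\rangle\ge\tfrac{1-k}{2}\|u-Pu\|^2\qquad(u\in E,\ p\in\operatorname{Fix}(P)).\tag{2.1}$$

It is *hemicontractive* if (2.1) holds with $k=1$. We call $I-P$ *closed* (respectively *demi-closed*) *at zero* if $Px=x$ whenever $x_n-Px_n\to0$ and $x_n\to x$ strongly (respectively weakly). We call $P$ *demi-compact* if every bounded sequence with $x_n-Px_n\to0$ has a subsequence converging strongly to a fixed point.

**Definition 2.2** Let $W:K\rightrightarrows E$ have nonempty values. It is *locally bounded* if each point of $K$ has a neighborhood in $K$ with bounded image. It is *upper demicontinuous* if $x\mapsto\sup_{w\in Wx}\langle w,h\rangle$ is upper semicontinuous in the norm topology for every $h\in E$. Its *Krasovskii convexification* (see [20]) is

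$$W^\sharp x=\bigcap_{\delta>0}\overline{\operatorname{conv}}\;W(K\cap\mathbb B(x,\delta)),\qquad x\in K.$$

We write $\Omega^\sharp$ for the solution set of (1.1) with $T,S,P,Q$ replaced by $T^\sharp,S^\sharp,P^\sharp,Q^\sharp$. Clearly $\Omega\subseteq\Omega^\sharp$. Also $(I-P)^\sharp x=x-P^\sharp x$, because the sets $(I-P)(\mathbb B(x,\delta))$ and $x-P(\mathbb B(x,\delta))$ are within Hausdorff distance $\delta$.

**Lemma 2.1**

(a) *If $W$ is upper demicontinuous with closed convex values, then $W^\sharp=W$. This includes all continuous single-valued mappings.*

(b) *If $P:E\to E$ is demi-contractive and $I-P$ is closed at zero, then $P$ is locally bounded, and $x\in P^\sharp x$ implies $x=Px$.*

*Proof* (a) If $w^*\in W^\sharp x$, then $\langle w^*,h\rangle\le\sup_{w\in Wx}\langle w,h\rangle$ for all $h$. The separation theorem gives $w^*\in Wx$.

(b) Fix $p\in\operatorname{Fix}(P)$. By (2.1), $\|u-Pu\|\le2\|u-p\|/(1-k)$, so $P$ is locally bounded. Suppose that $x\ne Px$. By closedness there are $c,\delta>0$ with $\|u-Pu\|\ge c$ on $\mathbb B(x,\delta)$, and we may take $\delta\le(1-k)c/4$. On this ball,

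$$\langle u-Pu,x-p\rangle\ge\tfrac{1-k}2\|u-Pu\|^2-\delta\|u-Pu\|\ge\tfrac{1-k}4c^2 .$$

Hence $0\notin(I-P)^\sharp x$. □

We use two standard facts [21, Chapter II]. A monotone operator $N$ is maximal if and only if $I+N$ is onto. In that case, for $\eta>0$, the resolvent $J_\eta=(I+\eta N)^{-1}$ is nonexpansive on $E$, and

$$J_\eta x\to\Pi_{\overline{\operatorname{dom}N}}\,x\quad\text{as }\eta\downarrow0.\tag{2.2}$$

Throughout the paper $F$, and likewise $G$, satisfies the following conditions for all $x,y\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $F(x,\cdot)$ is convex and lower semicontinuous;
- (A4) $\limsup_{t\downarrow0}F(x+t(y-x),y)\le F(x,y)$.

For $x\in\operatorname{dom}\phi$, put

$$N_1x=\{\nu\in H_1:\ F(x,y)+\phi(y)-\phi(x)\ge\langle\nu,y-x\rangle\ \text{ for all }y\in C\},$$

and put $N_1x=\emptyset$ otherwise. Define $N_2$ from $G,\varphi$ in the same way. The next lemma is classical in substance (compare [1] and [4, Lemma 2.2]). We include the proof to show that no coercivity assumption is needed.

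**Lemma 2.2** *The operator $N_1$ is maximal monotone. Its resolvent satisfies $J_\eta x\to x$ as $\eta\downarrow0$ for each $x\in\operatorname{dom}\phi$.*

*Proof* Monotonicity follows from (A2). Fix $s\in H_1$, and for $y\in\operatorname{dom}\phi$ let

$$V(y)=\{u\in C:\ F(y,u)+\phi(u)+\langle u-y,u-s\rangle\le\phi(y)\}.$$

This set is closed and convex. It is bounded, since $F(y,\cdot)+\phi$ has a continuous affine minorant. So it is weakly compact.

Suppose that a convex combination $u=\sum t_iy_i$ lies in no $V(y_i)$. Summing the reversed inequalities gives $\sum t_iF(y_i,u)>\sum t_i\phi(y_i)-\phi(u)\ge0$. This is impossible, since $\sum t_iF(y_i,u)\le-\sum t_iF(u,y_i)\le0$. Fan's KKM theorem [22], recalled in [4, Theorem 2.1], now gives a point $u$ common to all $V(y)$. In particular $u\in\operatorname{dom}\phi$.

For $y\in\operatorname{dom}\phi$ and $y_t=u+t(y-u)$ with $0<t<1$, the inclusion $u\in V(y_t)$ yields

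$$0\le tF(y_t,y)+(1-t)F(y_t,u)\le tF(y_t,y)+t(1-t)\big[\phi(y)-\phi(u)+\langle y-u,u-s\rangle\big].$$

Divide by $t$ and use (A4). This gives $s-u\in N_1u$, so $N_1$ is maximal.

Finally, let $x\in\operatorname{dom}\phi$ and $u=J_\eta x$. The definition of $N_1$, (A2) and an affine minorant give

$$\|u-x\|^2\le\eta\,[\phi(x)-F(x,u)-\phi(u)]\le\eta c\,(1+\|u-x\|),$$

with $c$ independent of $\eta$. Hence $u\to x$. □

A *block* is a quadruple $(E,K,N,W)$ in which $N$ is maximal monotone on $E$, $\operatorname{dom}N\subseteq K$, and $W:K\rightrightarrows E$ is locally bounded with nonempty values. Problem (1.1) has four blocks:

$$(H_1,C,N_1,T),\quad(H_1,H_1,0,I-P),\quad(H_2,D,N_2,S),\quad(H_2,H_2,0,I-Q).\tag{2.3}$$

A pair $(x,y)$ lies in $\Omega^\sharp$ exactly when $Ax=By$, $x$ is a zero of $N+W^\sharp$ for the first two blocks, and $y$ is such a zero for the last two. If $(\bar x,\bar y)\in\Gamma$, then (1.2) and the definition of $N_1$ give

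$$\langle g,u-\bar x\rangle\ge0\quad\text{whenever }g\in(N+W)u\tag{2.4}$$

for the first two blocks. The same holds with $\bar y$ for the last two.

**Definition 2.3** A point $x\in E$ is a *$(\delta,\varepsilon)$-zero* of a block if there are finitely many points $u_t\in\mathbb B(x,\delta)$, vectors $g_t\in(N+W)u_t$, and weights $\lambda_t\ge0$ with sum $1$, such that

$$\Big\|\sum_t\lambda_tg_t\Big\|\le\varepsilon,\qquad\sum_t\lambda_t\langle g_t,u_t-x\rangle\le\delta\varepsilon.$$

The first inequality is Goldstein's condition. The second is added to control the unbounded operator $N$.

**Lemma 2.3** *Let $x_j$ be a $(\delta_j,\varepsilon_j)$-zero of a block, where $\delta_j,\varepsilon_j\to0$ and $x_j\to x^*$. Then $0\in Nx^*+W^\sharp x^*$.*

*Proof* Since $K$ is closed, $x^*\in K$. For each $j$ write $g_t=\nu_t+w_t$ with $\nu_t\in Nu_t$ and $w_t\in Wu_t$, and put $\bar w_j=\sum\lambda_tw_t$. By local boundedness, $\|w_t\|\le c$ for all $t$ and all large $j$. Along a subsequence, $\bar w_j$ converges weakly to some $w^*$. Closed convex sets are weakly closed, so $w^*\in W^\sharp x^*$.

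Let $b\in Na$. Since $N$ is monotone,

$$\sum_t\lambda_t\langle b+w_t,u_t-a\rangle\le\sum_t\lambda_t\langle g_t,u_t-a\rangle\le\varepsilon_j(\delta_j+\|x_j-a\|).$$

The left side differs from $\langle b+\bar w_j,x^*-a\rangle$ by at most $(\|b\|+c)(\delta_j+\|x_j-x^*\|)$. In the limit, $\langle-w^*-b,x^*-a\rangle\ge0$. Maximality gives $-w^*\in Nx^*$. □

We now define the inner loop of the algorithm.

**Definition 2.4** Let $\delta,M>0$, let $m\ge1$ be an integer, and put

$$\eta=\frac{\delta}{4M\sqrt m},\qquad\varepsilon=\frac{4M}{\sqrt m}=\frac{\delta}{\eta m}.$$

The *probe* of a block at $x\in E$ with parameters $(\delta,M,m)$ takes $w_*\in W(\Pi_Kx)$ and $s_0=x$, and computes

$$u_t=J_\eta(s_t-\eta w_*),\qquad w_t\in Wu_t,\qquad s_{t+1}=u_t-\eta(w_t-w_*).\tag{2.5}$$

It stops at the first $\tau\ge1$ for which $\|s_\tau-x\|\ge\delta$ or $\tau=m$. Its *cut* is the set $\{q\in E:\ell(q)\ge0\}$, where

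$$\ell(q)=2\sum_{t<\tau}\langle s_t-s_{t+1},u_t-q\rangle.$$

The function $\ell$ is affine with gradient $2(s_\tau-x)$. The cut is therefore a closed half-space, possibly empty or all of $E$, and is stored as one vector and one scalar.

**Lemma 2.4** *For every probe, $g_t:=(s_t-s_{t+1})/\eta$ belongs to $(N+W)u_t$ for $t<\tau$. Suppose in addition that*

$$\|w_t-w_*\|\le M\Big(1+\frac{\|u_t-x\|}{\delta}\Big)\qquad(0\le t<\tau),\tag{2.6}$$

*and that the cut contains a point $q$ with $\|q-x\|<\delta/4$. Then $x$ is a $(2\delta,\varepsilon)$-zero of the block.*

*Proof* By (2.5), $\nu_t=(s_t-u_t)/\eta-w_*$ belongs to $Nu_t$, and $g_t=\nu_t+w_t$. This proves the first assertion.

Put $d=\max\{\delta,\|s_\tau-x\|\}$ and $b_t=\|s_{t+1}-u_t\|=\eta\|w_t-w_*\|$. The stopping rule gives $\|u_t-x\|\le d+b_t$ for $t<\tau$. By (2.6),

$$b_t\le\frac{\delta+\|u_t-x\|}{4\sqrt m}\le\frac{2d+b_t}{4\sqrt m}.$$

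Consequently

$$b_t\le\frac{2d}{3\sqrt m},\qquad\sum_{t<\tau}b_t^2\le\frac{d^2}2.\tag{2.7}$$

Sum the identity

$$2\langle s_t-s_{t+1},u_t-x\rangle=\|s_t-x\|^2-\|s_{t+1}-x\|^2+b_t^2-\|s_t-u_t\|^2$$

over $t<\tau$. Since $s_0=x$, we obtain

$$\ell(x)\le\frac{d^2}2-\|s_\tau-x\|^2.\tag{2.8}$$

If $\|s_\tau-x\|\ge\delta$, then $d=\|s_\tau-x\|$, and

$$\frac{d^2}2\le\ell(q)-\ell(x)\le2d\,\|q-x\|.$$

This gives $\|q-x\|\ge\delta/4$, contrary to the assumption.

Thus $\|s_\tau-x\|<\delta$, so $\tau=m$ and $d=\delta$. By (2.7), $\|u_t-x\|\le2\delta$ for $t<m$. Finally,

$$\Big\|\frac1m\sum_{t<m}g_t\Big\|=\frac{\|x-s_m\|}{\eta m}\le\varepsilon,\qquad\frac1m\sum_{t<m}\langle g_t,u_t-x\rangle=\frac{\ell(x)}{2\eta m}\le\frac{\delta\varepsilon}4,$$

where the last step uses (2.8). □

## 3 Convergence results

Let $H=H_1\times H_2$ and $L(x,y)=Ax-By$. We call $z=(x,y)$ a *$(\delta,\varepsilon)$-solution* if $\|Lz\|\le\delta\|L\|$, $x$ is a $(\delta,\varepsilon)$-zero of the first two blocks in (2.3), and $y$ is a $(\delta,\varepsilon)$-zero of the last two. The *oscillation* of the data at scale $\delta$ is

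$$\omega(\delta)=\sup\{\|w-w'\|:\ w\in Wu,\ w'\in Wu',\ \|u-u'\|\le\delta,\ W\in\{T,S,I-P,I-Q\}\}.$$

It may be infinite, and it need not tend to zero with $\delta$.

Choose a positive nonincreasing sequence $\delta_j\to0$, numbers $M_j>0$, and a nondecreasing sequence of positive integers $m_j$, such that

$$\varepsilon_j:=4M_j/\sqrt{m_j}\to0.$$

Choose also an infinite set $\mathcal I\subseteq\mathbb N$, which may be arbitrarily sparse.

**Algorithm.** Take any $z_1=(x_1,y_1)\in H$ and put $j(1)=1$. At step $n$, with $j=j(n)$, probe the first two blocks at $x_n$ and the last two at $y_n$, using the parameters $(\delta_j,M_j,m_j)$. Let $X_n$ be the intersection of the first two cuts and $Y_n$ that of the last two. Set

$$
\begin{cases}
Z_n=\{z\in H:\langle z-z_n,z_1-z_n\rangle\le0\},\\[2pt]
\Delta_n=\{z\in X_n\times Y_n:\langle Lz_n,Lz\rangle\le0\}\cap Z_n\cap\bigcap_{i\in\mathcal I,\,i<n}Z_i,\\[2pt]
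z_{n+1}=(x_{n+1},y_{n+1})=\Pi_{\Delta_n}z_1,\\[2pt]
j(n+1)=j+1\ \text{ if }\|z_{n+1}-z_n\|<\delta_j/4,\quad j(n+1)=j\ \text{ otherwise}.
\end{cases}\tag{3.1}
$$

The set $\Delta_n$ is described by six linear inequalities, together with one for each element of $\mathcal I$ below $n$.

**Theorem 3.1** *Let $F,G$ satisfy (A1)–(A4), let $\phi,\varphi$ be proper, lower semicontinuous and convex, and let $T,S,P,Q$ be locally bounded with nonempty values. Suppose that $\Gamma\ne\emptyset$ and that one of the following holds:*

- (i) *$M_j\to\infty$;*
- (ii) *$M_j\ge\omega(\delta_j)$ for all $j$.*

*Then (3.1) is well defined, and the following statements hold.*

(I) *The sequence $\{z_n\}$ converges strongly to a point $z^*\in\Omega^\sharp$, and*

$$\|z^*-p\|^2+\|z^*-z_1\|^2\le\|p-z_1\|^2\qquad(p\in\Gamma).\tag{3.2}$$

(II) *Suppose that $T,S$ satisfy the hypothesis of Lemma 2.1(a), and that each of $P,Q$ satisfies that of Lemma 2.1(a) or (b). Then $z^*$ solves (1.1). If also $\Omega\subseteq\Gamma$, then $z^*$ is the unique solution nearest to $z_1$.*

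(III) *Assume (ii), and let $R=\operatorname{dist}(z_1,\Gamma)$. For each $j$ there is a last index $n_j$ with $j(n_j)=j$, and $z_{n_j}$ is a $(2\delta_j,\varepsilon_j)$-solution. The first $n_j$ steps use at most*

$$(m_j+1)\Big(j+\frac{16R^2}{\delta_j^2}\Big)\tag{3.3}$$

*evaluations of each of $T,S,P,Q$ and of the resolvents of each of $N_1,N_2$.*

*Proof* *Step 1: the sequence is well defined and bounded.* Let $p\in\Gamma$. By (2.4) and the first assertion of Lemma 2.4, $p\in X_n\times Y_n$ whenever $z_n$ is defined. Also $Lp=0$ and $Z_1=H$.

Suppose that $p\in Z_i$ for all $i\le n$. Then $p\in\Delta_n$, so $z_{n+1}$ exists. The characterization of the projection gives $\Delta_n\subseteq Z_{n+1}$, so $p\in Z_{n+1}$. By induction, $p$ lies in every $Z_n$.

Expanding the square gives

$$\|z-z_n\|^2+\|z_n-z_1\|^2\le\|z-z_1\|^2\qquad(z\in Z_n).\tag{3.4}$$

Hence $\rho_n:=\|z_n-z_1\|^2\le R^2$, where $R=\operatorname{dist}(z_1,\Gamma)$.

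Steps 2 and 3 do not use $\Gamma$. They use only that the sequence is infinite and bounded.

*Step 2: strong convergence.* Since $z_{n+1}\in Z_n$, (3.4) gives

$$\|z_{n+1}-z_n\|^2\le\rho_{n+1}-\rho_n.\tag{3.5}$$

So $\rho_n$ increases to a finite limit $\rho_\infty$. If $i\in\mathcal I$ and $n>i$, then $z_n\in\Delta_{n-1}\subseteq Z_i$, and therefore $\|z_n-z_i\|^2\le\rho_\infty-\rho_i$. As $\mathcal I$ is infinite, $\{z_n\}$ is a Cauchy sequence. Let $z^*=(x^*,y^*)$ be its limit.

Since $z_{n+1}-z_n\to0$, the counter $j(n)$ cannot be eventually constant. Thus $j(n)\to\infty$, every $n_j$ exists, and

$$\|z_{n_j+1}-z_{n_j}\|<\delta_j/4.\tag{3.6}$$

*Step 3: the limit belongs to $\Omega^\sharp$.* Consider a block that is probed at $x_n$; the other two blocks are treated identically. We first verify (2.6).

Under (ii), it holds at every step. Indeed, $\|u_t-\Pi_Kx_n\|\le\|u_t-x_n\|$, because $u_t\in K$. The segment from $\Pi_Kx_n$ to $u_t$ lies in $K$ and can be divided into at most $1+\|u_t-x_n\|/\delta_j$ pieces of length at most $\delta_j$. Across each piece the values of $W$ differ by at most $M_j$.

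Under (i), it holds for all large $n$. To see this, write $j=j(n)$ and note that $\eta_j=\delta_j/(4M_j\sqrt{m_j})\to0$. The reference values $w_*$ stay bounded, since $\Pi_Kx_n\to\Pi_Kx^*$. For $t<\tau$,

$$\|u_t-J_{\eta_j}x^*\|\le\delta_j+\|x_n-x^*\|+\eta_j\|w_*\|.$$

By (2.2), as $n\to\infty$ the points $u_t$ converge, uniformly in $t$, to $\Pi_{\overline{\operatorname{dom}N}}\,x^*\in K$. Local boundedness at this point bounds $\|w_t-w_*\|$ by a constant for all large $n$. Since $M_j\to\infty$, (2.6) follows.

Now $x_{n_j+1}$ belongs to the cut made at $x_{n_j}$. By (3.6) and Lemma 2.4, $x_{n_j}$ is a $(2\delta_j,\varepsilon_j)$-zero of the block. This holds for all $j$ under (ii), and for all large $j$ under (i). Lemma 2.3 gives $0\in Nx^*+W^\sharp x^*$.

Finally, $\langle Lz_n,Lz_{n+1}\rangle\le0$ implies $\|Lz_n\|^2\le\langle Lz_n,L(z_n-z_{n+1})\rangle$. Hence $\|Lz_{n_j}\|\le\|L\|\delta_j/4$, and $Lz^*=0$. Thus $z^*\in\Omega^\sharp$.

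*Step 4: conclusion.* Taking $z=p$ in (3.4) and passing to the limit gives (3.2). This proves (I).

In the setting of (II), Lemma 2.1 gives $\Omega^\sharp=\Omega$. If $\Omega\subseteq\Gamma$, then (3.2) shows that every other solution is strictly farther from $z_1$ than $z^*$ is.

For (III), Step 3 has shown that $z_{n_j}$ is a $(2\delta_j,\varepsilon_j)$-solution. Each index $n\le n_j$ other than $n_1,\dots,n_j$ satisfies $\|z_{n+1}-z_n\|\ge\delta_j/4$. By (3.5), there are at most $16R^2/\delta_j^2$ such indices. Each probe up to step $n_j$ uses at most $m_j+1$ evaluations of $W$ and $m_j$ resolvents. This gives (3.3). □

**Remark 3.1** Three choices of parameters are of interest.

(a) The choice $\delta_j=2^{-j}$, $M_j=j$, $m_j=4^j$ satisfies (i). It uses no information about the data.

(b) Let $\delta,\varepsilon>0$ be prescribed and let a positive bound $M\ge\omega(\delta)$ be known. Take $\delta_j=2^{-j}\delta$, $M_j=M$ and $m_j=4^{j-1}\lceil16M^2/\varepsilon^2\rceil$. Then (III) with $j=1$ gives a $(\delta,\varepsilon)$-solution after at most

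$$\Big(1+\frac{64R^2}{\delta^2}\Big)\Big(2+\frac{16M^2}{\varepsilon^2}\Big)\tag{3.7}$$

evaluations of each mapping, and the same run goes on to converge strongly.

(c) If $\omega(\delta)\le c\delta^\beta$ with $c>0$ and $0<\beta\le1$, take $\delta_j=2^{-j}$, $M_j=c\delta_j^\beta$ and $m_j=1$. At a $(\delta,\varepsilon)$-solution we have $\|x-Px\|\le\varepsilon+\omega(\delta)$, and likewise for $Q$. So the ordinary fixed-point residuals fall below $\epsilon$ within $O(\epsilon^{-2/\beta})$ evaluations. This is the order obtained in [11] for variational inequalities.

**Remark 3.2** Two points in [4] need comment before we compare the theorems.

First, the bifunction in [4] has the form $F(\lambda x+(1-\lambda)b,y)$. For fixed $\lambda$ and $b$, this is an ordinary monotone bifunction of $(x,y)$. If the assumptions of [4] are imposed for all $b\in C$ and some $\lambda<1$, then $F=0$, so nothing depends on $b$. Indeed, let $z$ be an inner point of a segment $[x,y]\subseteq C$. For small $\theta>0$, the points $x'=z+\theta(z-y)$ and $b=z+\frac{\lambda\theta}{1-\lambda}(y-z)$ lie in $C$ and satisfy $\lambda x'+(1-\lambda)b=z$. Thus $F(z,x')=F(z,z)=0$, and convexity gives $F(z,y)\ge0$. Hemicontinuity gives $F(x,y)\ge0$, and monotonicity then gives $F=0$.

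Second, the Mann parameters in [4, Theorem 3.1] are taken in $(k,1)$, while the proof needs them to stay below $1-k$. The stated range does allow divergence. On $\mathbb R$, take zero equilibrium data, $A=B=I$, $P=Q=-2I$ (so $k=1/3$), $x_1=y_1=1$ and $\alpha_n=0.9$. Then $x_{n+1}=-1.7x_n$.

Under the hypotheses of [4] we obtain the following result.

**Corollary 3.1** *Let the data satisfy the hypotheses of [4, Theorem 3.1], with demi-closedness at zero weakened to closedness at zero and without demi-compactness. Absorb the monotone operators into the bifunctions. Then (3.1), with the parameters of Remark 3.1(a), converges strongly to the point of $\Omega$ nearest to $z_1$.*

*Proof* In [4], the continuity hypothesis on $T$ is used in the sense that $x\mapsto\langle Tx,y-x\rangle$ is weakly upper semicontinuous. Hence

$$(x,y)\mapsto F(\lambda_1x+(1-\lambda_1)b,y)+\langle Tx,y-x\rangle$$

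satisfies (A1)–(A4), and so does its counterpart on $D$. Apply Theorem 3.1 to these bifunctions, with zero operators in place of $T,S$. The mappings $P,Q$ satisfy Lemma 2.1(b), and $\Omega\subseteq\Gamma$ by (A2) and (2.1). □

Since Steps 2 and 3 do not use the Minty condition, that condition can be localized. Suppose that $H$ is separable. Let $(a_i,R_i)$ list, infinitely often, each pair consisting of a point of a fixed countable dense set and a positive rational number. The *$i$-th run* is (3.1) started from $z_1=a_i$ with $j(1)=i$. It is abandoned, and run $i+1$ begins, as soon as $\Delta_n=\emptyset$ or $\|z_{n+1}-a_i\|>R_i$.

**Corollary 3.2** *Let $H$ be separable and assume the hypotheses of Theorem 3.1 with (i), except that $\Gamma$ may be empty. Suppose that some $p=(\bar x,\bar y)\in\operatorname{dom}\phi\times\operatorname{dom}\varphi$ with $Lp=0$ satisfies (1.2) for $u$ near $\bar x$, and the corresponding inequalities near $\bar y$. Then only finitely many runs are abandoned, and the last run converges strongly to a point of $\Omega^\sharp$.*

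*Proof* By Steps 2 and 3, any run that is never abandoned converges to a point of $\Omega^\sharp$. It suffices to exhibit one index $i$ whose run cannot be abandoned.

Choose $r>0$ so that, within distance $r$ of $\bar x$ and of $\bar y$, the Minty inequalities hold and the values of the four mappings $W$ have norm at most some $c$. By Lemma 2.2 there is an $i$ with $\|a_i-p\|\le R_i\le r/4$ such that

$$\delta_j+\eta_jc+\|J_{\eta_j}\bar x-\bar x\|\le r/2\qquad(j\ge i)$$

for the first two blocks, and likewise at $\bar y$ for the last two.

While this run lasts, $\|z_n-p\|\le r/2$, so $\|w_*\|\le c$ in every probe. By (2.5) and nonexpansiveness of the resolvent, every $u_t$ lies within distance $r$ of $\bar x$, respectively $\bar y$. Hence $p\in X_n\times Y_n$. As in Step 1, $p\in\Delta_n$ and $\|z_{n+1}-a_i\|\le\|p-a_i\|\le R_i$. □

Corollary 3.2 is qualitative, and we claim no bound on the number of runs.

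We next show that (3.7) is optimal. It suffices to consider the fixed-point problem for $P$ alone. This is (1.1) with $C=H_1$, $H_2=\{0\}$, $A=0$ and zero equilibrium data. A *randomized method with $n$ evaluations* produces query points $x_1,\dots,x_n$ and an output $x_{n+1}$. Each is a measurable function of a random seed and of the values of $P$ received earlier.

We use the following theorem of Benyamini and Sternfeld [19]: *in every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.* Let $\Lambda$ be the Lipschitz constant of one such retraction in $\ell^2$.

**Theorem 3.2** *Let $0<\delta\le R/12$, $0<\varepsilon\le M/16$ and $0<\theta<1$, and let $n$ be an integer with*

$$1\le n\le\frac{1}{8192\,\Lambda^2}\,\frac{M^2R^2}{\varepsilon^2\delta^2}.\tag{3.8}$$

*For every randomized method with $n$ evaluations there is a mapping $P:\ell^2\to\ell^2$ with the following properties.*

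(a) *$P$ has a unique fixed point $p$, and $\|p\|=R$. Moreover $\|x-Px\|\le M/2$ for all $x$, so $\omega(\delta)\le M$.*

(b) *$P$ is Lipschitz and demi-contractive, with constants depending on $n,\delta,\varepsilon,M,R$. It is demi-compact, and $I-P$ is demi-closed at zero.*

(c) *With probability at least $1-\theta$, every vector in $\operatorname{conv}\,(I-P)(\mathbb B(x_{n+1},\delta))$ has norm at least $2\varepsilon$. In that event the output is not a $(\delta,\varepsilon)$-solution.*

*Proof* *Step 1: a slowly turning unit field.* Write $\ell^2=E'\oplus E''$ with both orthogonal summands infinite-dimensional, and let $x'$ denote the $E'$-component of $x$. Compose the retraction in $E'$ with the projection onto the unit ball. This gives a $\Lambda$-Lipschitz map $\varrho$ from $E'$ to its unit sphere, with $\varrho(\xi)=\xi/\|\xi\|$ for $\|\xi\|\ge1$. In particular $\langle\varrho(\xi),\xi\rangle\ge-1$ for all $\xi$. The unit vectors $h(x)=\varrho(x'/(\Lambda\delta))\in E'$ therefore satisfy

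$$\langle h(x),x\rangle\ge-\Lambda\delta,\qquad\langle h(x),h(y)\rangle\ge\tfrac12\ \text{ if }\|x-y\|\le\delta.\tag{3.9}$$

*Step 2: the mapping.* Let $e_1,\dots,e_{2n}\in E''$ be orthonormal vectors, to be chosen in Step 3. Put

$$a=\frac R{\sqrt{2n}},\qquad p=-a\sum_{i=1}^{2n}e_i.$$

By (3.8), $Ma\ge64\Lambda\delta\varepsilon$. Let $\sigma:\mathbb R\to[0,1]$ be the continuous function that is $0$ on $(-\infty,-a/2]$, is $1$ on $[-a/4,\infty)$, and is affine in between. Put $\sigma_i(x)=\sigma(\langle e_i,x\rangle)$ and

$$\mu_i=\sigma_i\prod_{l<i}(1-\sigma_l)\quad(1\le i\le2n),\qquad\mu_0=\prod_{l=1}^{2n}(1-\sigma_l).$$

These functions are nonnegative and sum to $1$. Define

$$v_0(x)=\Pi_{\mathbb B(0,M/2)}(x-p),\qquad v_i(x)=4\varepsilon h(x)+\tfrac M4e_i\quad(1\le i\le 2n),$$

and let $W=\sum_{i=0}^{2n}\mu_iv_i$ and $P=I-W$. All factors are bounded and Lipschitz, so $P$ is Lipschitz. We have $M/4\le\|v_i\|\le M/2$ for $i\ge1$, and hence $\|Wx\|\le M/2$.

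If $i\ge1$ and $\mu_i(x)>0$, then $\langle e_i,x-p\rangle\ge a/2$. Since $h(x)\perp p$, (3.9) gives

$$\langle v_i(x),x-p\rangle\ge\frac{Ma}8-4\Lambda\delta\varepsilon\ge\frac{Ma}{16}\ge\frac a{4M}\|v_i(x)\|^2.$$

Also $\langle v_0(x),x-p\rangle\ge\|v_0(x)\|^2$. With $\kappa=\min\{1/4,\,a/(4M)\}$ we obtain

$$\langle Wx,x-p\rangle\ge\kappa\sum_{i=0}^{2n}\mu_i(x)\|v_i(x)\|^2\ge\kappa\|Wx\|^2.\tag{3.10}$$

Since $\mu_0(p)=1$, we have $Wp=0$. Suppose that $\{\xi_l\}$ is bounded and $W\xi_l\to0$. Then (3.10) forces $\mu_0(\xi_l)\to1$ and $v_0(\xi_l)\to0$, so $\xi_l\to p$. This gives uniqueness of the fixed point, demi-compactness and demi-closedness. By (3.10), $P$ is $(1-2\kappa)$-demi-contractive. Thus (a) and (b) hold for every choice of the $e_i$.

*Step 3: choice of the $e_i$.* Fix an orthonormal sequence $\{f_l\}$ in $E''$. For any random vector $\xi$ in $\ell^2$, the coordinates $\langle f_l,\xi\rangle$ tend to zero pointwise, and hence in probability. We can therefore always find a member $e$ of this sequence, not used before, with

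$$\operatorname{Prob}\big(|\langle e,\xi\rangle|>a/8\big)\le\frac\theta{2n}.\tag{3.11}$$

The mapping $W_t=\sum_{i=1}^t\mu_iv_i$ involves only $e_1,\dots,e_t$. Simulate the method, answering its $t$-th query $\tilde x_t$ by $\tilde x_t-W_t\tilde x_t$. The random vector $\tilde x_t$ is defined once $e_1,\dots,e_{t-1}$ are chosen. So we may choose $e_t$ by (3.11) with $\xi=\tilde x_t$, successively for $t=1,\dots,n$. Then choose $e_{n+1},\dots,e_{2n}$ by (3.11) with $\xi=\tilde x_{n+1}$. These choices do not depend on the value of the seed. With probability at least $1-\theta$,

$$|\langle e_t,\tilde x_t\rangle|\le\frac a8\quad(t\le n),\qquad|\langle e_i,\tilde x_{n+1}\rangle|\le\frac a8\quad(n<i\le2n).$$

On this event $\sigma_t(\tilde x_t)=1$ for $t\le n$. Hence $\mu_0$ and all $\mu_i$ with $i>t$ vanish at $\tilde x_t$, so $W\tilde x_t=W_t\tilde x_t$. By induction, the simulation coincides with the actual run on $P$.

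*Step 4: the output fails.* Stay on this event, and let $\|y-x_{n+1}\|\le\delta$. If $\langle e_i,y\rangle<-a/4$ for all $i>n$, then

$$\|y-x_{n+1}\|^2>\frac{na^2}{64}=\frac{R^2}{128}>\delta^2,$$

a contradiction. So $\sigma_i(y)=1$ for some $i$, and $\mu_0(y)=0$. The $E'$-component of $Wy$ is then $4\varepsilon h(y)$, and (3.9) gives $\langle Wy,h(x_{n+1})\rangle\ge2\varepsilon$. This inequality passes to convex combinations, which proves (c). □

Local boundedness is automatic when $k<1$. When $k=1$ it cannot be omitted, even if the other assumptions of [4] on $P$ are kept.

**Proposition 3.1** *Consider any deterministic method that generates a sequence in $\mathbb R^2$ from successive evaluations of $P$. There is a demi-compact hemicontractive mapping $P:\mathbb R^2\to\mathbb R^2$, with $I-P$ demi-closed at zero, for which the sequence does not converge to any $x$ with $x\in P^\sharp x$.*

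*Proof* We construct $W=I-P$ while the method runs. Start with $I_0=[0,1]$. At the $t$-th new query $(\xi_t,\zeta_t)$, choose a nondegenerate compact interval $I_t\subseteq I_{t-1}$ that does not contain $\xi_t$. Let $c_t$ be its point nearest to $\xi_t$, and answer

$$W(\xi_t,\zeta_t)=\Big(\frac{1+|\zeta_t|}{\xi_t-c_t},\,1\Big).$$

This determines the whole generated sequence. Choose $c\in\bigcap_tI_t$. No query lies on the line $\xi=c$. Choose $b\le0$, taking it below the second coordinate of the limit if the sequence converges. At the points not queried, put

$$W(\xi,\zeta)=\Big(\frac{1+|\zeta|}{\xi-c},\,1\Big)\quad(\xi\ne c),\qquad W(c,\zeta)=(0,\zeta-b).$$

Let $p=(c,b)$. Off the line, $\|Wx\|\ge1$ and $\langle Wx,x-p\rangle\ge1+|\zeta|+\zeta-b>0$. On the line, $Wx=x-p$. Hence $P$ is hemicontractive with unique fixed point $p$, and $Wx_l\to0$ implies $x_l\to p$. This gives demi-compactness and demi-closedness.

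Near any point outside $\{c\}\times(-\infty,b]$, the second coordinate of $W$ has a positive lower bound. So all zeros of $W^\sharp$ lie on this half-line. By the choice of $b$, the sequence has no limit there. □

## 4 Applications

### 4.1 Application to the nonmonotone split equality mixed equilibrium problem

Let $f:C\times H_1\to\mathbb R$ satisfy $f(x,x)=0$. Assume that $f$ is convex in its second argument, upper semicontinuous in its first, and bounded above near each point $(x,x)$, all in the norm topology. Let $g:D\times H_2\to\mathbb R$ have the same properties. We seek $(x^*,y^*)\in\operatorname{dom}\phi\times\operatorname{dom}\varphi$ with $Ax^*=By^*$ and

$$f(x^*,u)+\phi(u)\ge\phi(x^*)\quad(u\in C),\qquad g(y^*,v)+\varphi(v)\ge\varphi(y^*)\quad(v\in D).\tag{4.1}$$

This is the problem of [3], without monotonicity.

**Theorem 4.1** *Suppose that some $(\bar x,\bar y)\in\operatorname{dom}\phi\times\operatorname{dom}\varphi$ with $A\bar x=B\bar y$ satisfies*

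$$f(u,\bar x)+\phi(\bar x)\le\phi(u)\quad(u\in C),\qquad g(v,\bar y)+\varphi(\bar y)\le\varphi(v)\quad(v\in D).$$

*Take $F=G=0$, $P=I$, $Q=I$, $Tx=\partial f(x,\cdot)(x)$ and $Sy=\partial g(y,\cdot)(y)$. Then (3.1), with the parameters of Remark 3.1(a), converges strongly to a solution of (4.1).*

*Proof* Fix $x\in C$. There are $r,c>0$ such that $f(u,v)\le c$ for $u\in C\cap\mathbb B(x,r)$ and $v\in\mathbb B(x,2r)$. For such $u$, the convex function $f(u,\cdot)$ is continuous at $u$. Thus $Tu\ne\emptyset$, and the subgradient inequality gives $\|w\|\le c/r$ for $w\in Tu$. So $T$ is locally bounded.

For $w\in Tu$ and $v\in H_1$ we have $\langle w,v-x\rangle\le f(u,v)+\|w\|\|u-x\|$. Upper semicontinuity then shows that each $w^*\in T^\sharp x$ satisfies $\langle w^*,v-x\rangle\le f(x,v)$ for all $v$. The same holds for $S$, so every point of $\Omega^\sharp$ solves (4.1).

Finally, $\langle w,\bar x-u\rangle\le f(u,\bar x)$ for $w\in Tu$, and likewise for $S$. Hence $(\bar x,\bar y)\in\Gamma$, and Theorem 3.1(I) applies. □

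Here each inner step for $f$ uses one subgradient and one proximal step for $\phi$ on $C$. No subproblem involving $f$ or $g$ is solved, and no weak continuity is assumed.

### 4.2 Application to the split equality nonsmooth optimization problem

Let $\psi:H_1\to\mathbb R$ and $\chi:H_2\to\mathbb R$ be locally Lipschitz, with Clarke subdifferentials $\partial\psi$ and $\partial\chi$. We seek

$$x^*\in\operatorname*{argmin}_C\psi,\qquad y^*\in\operatorname*{argmin}_D\chi,\qquad Ax^*=By^*.\tag{4.2}$$

The corresponding application in [4] assumes convexity and differentiability. We assume only a star-convexity inequality at one solution.

**Theorem 4.2** *Suppose that (4.2) has a solution $(\bar x,\bar y)$ such that, for some $\kappa>0$,*

$$\langle w,u-\bar x\rangle\ge\kappa\,(\psi(u)-\psi(\bar x))\qquad(u\in C,\ w\in\partial\psi(u)),$$

*and likewise for $\chi$ at $\bar y$. Take $F=G=0$, $\phi=\varphi=0$, $P=I$, $Q=I$, $T=\partial\psi$ and $S=\partial\chi$. Then (3.1), with the parameters of Remark 3.1(a), converges strongly to a solution of (4.2).*

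*Proof* The Clarke subdifferential is locally bounded and upper demicontinuous, with nonempty closed convex values [23, Propositions 2.1.1 and 2.1.2]. The assumed inequalities give $(\bar x,\bar y)\in\Gamma$. By Theorem 3.1(II), the limit $(x^*,y^*)\in C\times D$ satisfies $Ax^*=By^*$, and $\langle w,\bar x-x^*\rangle\ge0$ for some $w\in\partial\psi(x^*)$. Hence $\psi(x^*)\le\psi(\bar x)$. In the same way, $\chi(y^*)\le\chi(\bar y)$. □
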